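# Tracking sparse signals through a fixed Gaussian matrix: the exact price of one iteration per time step

Claude

*Autonomous unpublished manuscript*

***Abstract*—A time-varying sparse signal is observed without noise through one fixed $M\times N$ Gaussian matrix $A$. At each time, a learner predicts the signal and then spends one round of products with $A$ and $A^T$. We determine the best possible performance of such a learner, including the leading constant, when the sparsity is $\beta M$ for any fixed $\beta<1$. The signal starts from a known state, does not depend on $A$, changes its support slowly, and has few extremely small nonzero entries. No dynamic model is assumed. With high probability, over horizons exponential in $M$, thresholding with momentum keeps the total squared error within essentially $1/(1-\beta)$ times the sum of the squared increments of the signal. For the least-squares dynamic regret of sparse actions, the corresponding factor is the squared norm of a weighted Hardy operator, and is at most $\pi^2/6$. Neither factor can be improved by a learner with at most $cM^2$ bits of memory, even if these bits are precomputed from $A$.**

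In applications such as dynamic magnetic resonance imaging and spectrum sensing, a sparse signal keeps changing while it is being measured [1], [2]. There is often no time to solve a recovery problem before the next measurement arrives. It is then natural to perform a single iteration of a solver at each time. The basic question is how much is lost by doing so.

In static compressed sensing (CS), $\ell_1$ minimization recovers $k$-sparse vectors from a number of measurements of order $k\log(N/k)$. Dynamic methods have developed along three lines. Iterative soft thresholding with streaming data is analyzed in [3] under the restricted isometry property (RIP), which requires the static number of measurements. Recursive methods [4], [5], [6] exploit the previous estimate to save measurements, but solve a convex program at every time. Approximate message passing (AMP) [7] is combined with Markov signal models in [8].

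Online convex optimization avoids signal models. The learner plays $x_t$, a cost $f_t$ is revealed, and performance is measured by the dynamic regret $\sum_t[f_t(x_t)-\min f_t]$ [9], [10]. Fosson, Matamoros, Gregori and Magli [1] applied this viewpoint to sparse tracking with a fixed sensing matrix. For the Elastic-net cost, they state that one iteration per time of soft thresholding, or of the alternating direction method of multipliers (ADMM), has regret $O(1+\widetilde C_T)$, where $\widetilde C_T$ is the path length of the signal; see also [11]. This compares the learner with a biased estimator, and does not say whether another iteration would do better. For general smooth strongly convex costs, [12] finds the optimal order of the tracking error among methods that stay in the span of past gradients.

Our aim is to find the optimal learner when the target is the signal itself. Fix $\beta\in(0,1)$, let $k=\lfloor\beta M\rfloor$ and $N\ge M$, and let $A\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries. The trajectory $\widetilde x_0,\dots,\widetilde x_T$ is chosen independently of $A$, and the learner knows $\widetilde x_0$. At time $t\ge1$, the learner plays $x_t$ and reads $y_t=A\widetilde x_t$. It then performs one *round of width $q$*: it multiplies $q$ vectors of its choice by $A$, and afterwards $q$ vectors of its choice by $A^T$. With $\Delta_t=\widetilde x_t-\widetilde x_{t-1}$ and Euclidean norms, we define

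$$Err_T=\sum_{t=1}^T\|x_t-\widetilde x_t\|^2,\qquad Reg_T^d=\sum_{t=1}^T\|y_t-Ax_t\|^2,\qquad V_T=\sum_{t=1}^T\|\Delta_t\|^2 .$$

The second quantity is the dynamic regret for the least-squares cost. An exact solver that plays $\widetilde x_{t-1}$ has $Err_T=V_T$ and expected regret $V_T$.

Given an integer $1\le s\le N$ and numbers $0<a\le v$, we consider all trajectories such that:

(A1) $\widetilde x_t$ is $k$-sparse and $\|\Delta_t\|\le v$;

(A2) at most $s$ nonzero entries of $\widetilde x_t$ have modulus less than $a$;

(A3) the supports of $\widetilde x_t$ and $\widetilde x_\tau$ differ in at most $s$ indices whenever $|t-\tau|\le D:=\lceil1+\log(v/a)\rceil$.

The ratio $v/a$ enters only through its logarithm. For instance, if $N=O(M)$ and $v/a$ is polynomial in $M$, our results allow order $M/\log M$ support changes at every time.

The optimal constants are defined as follows. For $m\in\{0,1\}$, let

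$$w_i^{(0)}=\beta^{-i},\qquad w_i^{(1)}=\beta^{-i}(1+\beta+\dots+\beta^i)^2,\qquad \varepsilon_j^{(m)}=\Big(\sum_{i=0}^jw_i^{(m)}\Big)^{-1}.\tag{1}$$

The numbers $\varepsilon_j^{(0)}$ and $\varepsilon_j^{(1)}$ are the limiting optimal squared error and squared residual of $j$ Krylov iterations on a static problem with known support. Writing $\Phi_j=\varphi_0+\dots+\varphi_j$ for $\varphi\in\ell^2$, we set

$$\Gamma_m=\sup_{\|\varphi\|\le1}\ \sum_{j\ge0}\varepsilon_j^{(m)}\Phi_j^2 .\tag{2}$$

We show in Appendix A that

$$\Gamma_0=\frac1{1-\beta},\qquad 1<\Gamma_1\le\frac{\pi^2}6 .\tag{3}$$

Our contribution is (a) two learners that attain these constants, given in Table I, and (b) a matching lower bound.

**Theorem 1.** *Let $\beta,\nu\in(0,1)$. There are $c>0$ and integers $q,K$, depending only on $\beta$ and $\nu$, such that the following holds when $s\log(eN/s)\le cM$ and $T\le e^{cM}$. For each trajectory satisfying (A1)–(A3), with probability at least $1-e^{-cM}$:*

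*(i) Learner 1, of width 2, has $Err_T\le(\Gamma_0+\nu)V_T$;*

*(ii) Learner 2, of width $q$, has $Reg_T^d\le(\Gamma_1+\nu)V_T$.*

*On this event, both learners play $(k+Ks)$-sparse actions and store $O(M)$ numbers between times. If every $\widetilde x_t$ has exactly $k$ nonzero entries and $a\ge v/\sqrt s$, then (i) also holds for the basic iteration alone, with $\Lambda_t=\emptyset$ and width 1.*

For the lower bound, a *learner with $B$ bits* may be randomized and may compute without limit within a time step. It carries only $B$ bits from one time to the next, and its action is a function of these bits, $t$, $\widetilde x_0$ and its random seed. The initial bits may depend on $A$ in any way. Its only other information about $A$ comes from the measurements and the products.

**Theorem 2.** *Let $\beta,\nu\in(0,1)$ and let $q,K$ be positive integers. There are $c>0$ and $T_0$ such that the following holds when $s\log(eN/s)\le cM$ and $T_0\le T\le e^{cM}$. For every learner of width $q$ with at most $cM^2$ bits, there is a trajectory satisfying (A1)–(A3) on which, with probability at least $1/2$,*

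$$Err_T\ge(\Gamma_0-\nu)v^2T\ge(\Gamma_0-\nu)V_T .$$

*If the actions are $(k+Ks)$-sparse, the same statement holds for $Reg_T^d$ with $\Gamma_1$ in place of $\Gamma_0$. In both cases, the trajectory has a constant support known to the learner.*

These theorems show that an unknown, slowly moving support costs nothing to leading order. They hold for $M$ arbitrarily close to $k$ in ratio, even when $N/k$ is large, and so reach well below the static $\ell_1$ threshold. Since $V_T\le v\sum_t\|\Delta_t\|$, they give path-length bounds of the form sought in [1]. They also quantify the role of precomputation. Online ADMM stores an inverse matrix, and Theorem 2 shows that storage of order at least $M^2$ is necessary to beat $\Gamma_m$. Our learners work in finite precision with far less (Remark 1). Unlike [1], we need a Gaussian matrix, a trajectory independent of it, and (A2)–(A3). Table II summarizes the comparison.

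Several ingredients come from earlier work. The momentum $\beta$ is the Onsager coefficient of AMP [7], and its average-case optimality for static least squares is studied in [13]. Exempting a known set from thresholding follows [4]. Nehari's theorem is used for regret-optimal control in [14]. The lower bound adapts the reduction from adaptive to block Krylov algorithms of [15], and removes the precomputed bits by the multi-instance argument used in cryptography [16].

**Table I. PROPOSED ALGORITHMS**

*Notation and initialization.* Let $\rho=(1+\sqrt\beta)/2$, $H=K_1D$ and $d=(2K_1+1)s$. The integer $K_1\ge2$ depends only on $\beta$ and is large enough that $H\rho^{H-1}v\le a/4$. The integers $n,J$ and the coefficients $\gamma_{ij}$ depend only on $\beta,\nu$ and are fixed in Appendix B. For $|\Omega|\le k$, the set $\operatorname{pad}(\Omega)$ is $\Omega$ together with the $k-|\Omega|$ smallest indices outside it. Start from $x_1=\widetilde x_0$, $y_0=A\widetilde x_0$, $r_0=0$, $\sigma_0=0$.

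*Basic iteration*, with measurement $y_t$ and protected set $\Lambda_t$:

1. $r_t=y_t-Ax_t+\beta r_{t-1}$
2. $u_t=x_t+A^Tr_t$
3. $\sigma_t=\max\{\rho\sigma_{t-1},\|y_t-y_{t-1}\|\}$ and $\theta_t=2\sigma_t/(n\sqrt d)$
4. $x_{t+1}$ retains the entries $u_{t,i}$ with $i\in\Lambda_t$ or $|u_{t,i}|>\theta_t$, and is zero elsewhere.

*Learner 1.* Run two copies of the basic iteration with the same protected sets. The fast copy reads $y_t$, and its iterate $x_t$ is played. The slow copy reads $y_{H\lfloor t/H\rfloor}$. For $0\le t<H$, let $\Lambda_t=\operatorname{pad}(\operatorname{supp}\widetilde x_0)$. For $bH\le t<(b+1)H$ with $b\ge1$, let

$$\Lambda_t=\operatorname{pad}\{i:|u^{\rm slow}_{bH-1,i}|>a/2\}.$$

*Learner 2.* Run Learner 1. After each time $\tau\ge0$, duplicate the fast copy and run the duplicate for $J$ further times with $y_\tau$ and $\Lambda_\tau$ frozen. Call its iterates $x_t^{[\tau]}$. Play

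$$\widehat x_t=x_t+\sum_{1\le i\le j\le\min\{J,t-1\}}\gamma_{ij}\Big(x^{[t-j]}_{t-j+i}-x^{[t-j-1]}_{t-j+i}\Big).$$

**Table II. TRACKING WITH ONE ITERATION PER TIME**

| | Criterion | Guarantee | Setting |
|---|---|---|---|
| [10] | Regret | Linear in the path length of the minimizers | Smooth, strongly convex costs |
| [12] | Distance to the minimizer | Optimal order among span methods | Smooth, strongly convex costs |
| [1] | Elastic-net regret | $O(1+\widetilde C_T)$ | Any fixed $A$ |
| [3] | Distance to the signal | Bounded error | RIP |
| This work | $Err_T$ and $Reg_T^d$ | Sharp constants $\Gamma_0$ and $\Gamma_1$ | Gaussian $A$, $k=\lfloor\beta M\rfloor$, (A1)–(A3) |

## APPENDIX A: PRELIMINARIES

We write $\|z\|_{(d)}$ for the Euclidean norm of the $d$ largest entries of $z$ in modulus. Vectors in $\mathbb R^S$ are extended by zero, $A_S$ is the submatrix with columns in $S$, and $W_S=A_S^TA_S$.

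### A. Polynomials and proof of (3)

Let $\mu_0$ be the Marchenko–Pastur law, with density

$$\frac{\sqrt{4\beta-(\lambda-1-\beta)^2}}{2\pi\beta\lambda}\quad\text{on}\quad I_\beta=[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2].$$

Then $d\mu_1=\lambda\,d\mu_0$ is a semicircle law. Define $U_{-1}=0$, $U_0=1$, and

$$U_{j+1}=(1+\beta-\lambda)U_j-\beta U_{j-1},\qquad P_j=U_j-\beta U_{j-1}.$$

The $U_j$ are rescaled Chebyshev polynomials of the second kind. Hence $\int U_iU_j\,d\mu_1=\beta^j\mathbf 1_{i=j}$ and $|U_j|\le(j+1)\beta^{j/2}$ on $I_\beta$. The recursion gives $U_j(0)=1+\dots+\beta^j$ and $P_j=1-\lambda(U_0+\dots+U_{j-1})$.

The second formula for $P_j$ shows that $\int P_j\,d\mu_0=0$ for $j\ge1$. Using the second formula for $P_i$ and the first for $P_j$, with $i\le j$, we get

$$P_j(0)=1,\qquad \int P_iP_j\,d\mu_0=\beta^j\mathbf 1_{i=j}.\tag{4}$$

Expanding in these orthogonal bases and applying Cauchy–Schwarz yields

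$$\varepsilon_j^{(m)}=\min\Big\{\int p^2d\mu_m:\ \deg p\le j,\ p(0)=1\Big\}.\tag{5}$$

Cauchy–Schwarz also gives $\varepsilon_j\Phi_j^2\le\sum_{l\le j}\varphi_l^2/w_{j-l}$. Summing over $j$, we obtain $\Gamma_m\le\sum_i1/w_i^{(m)}$. For $m=0$, equality holds when $\varphi_l$ is proportional to $\beta^l$. For $m=1$, the arithmetic–geometric mean inequality gives $w_i^{(1)}\ge(i+1)^2$, while $\varphi=(1,0,\dots)$ gives $\Gamma_1>1$. This proves (3).

### B. The random matrix

**Lemma 1.** *Fix an integer $\kappa$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds if $1\le d\le N$ and $d\log(eN/d)\le cM$. Fix a family $\mathcal S$ of index sets of size $k$ and a family $\mathcal D$ of vectors, each with at most $e^{cM}$ members. Call $S$ admissible if it contains a member of $\mathcal S$ and $|S|\le k+\kappa d$. With probability at least $1-e^{-cM}$, for all admissible $S$ and all $0\le i\le\kappa$:*

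*(a) the spectrum of $W_S$ is within $\eta$ of $I_\beta$, and in particular $\|A_S\|\le3$;*

*(b) if each of $g,g'\in\mathbb R^S$ is either $\kappa d$-sparse or in $\mathcal D$, then*

$$\Big|\langle g,W_S^ig'\rangle-\langle g,g'\rangle\int\lambda^id\mu_0\Big|\le\eta\|g\|\|g'\|;$$

*(c) if $S'\supseteq S$ is admissible and $g\in\mathcal D\cap\mathbb R^S$, then $\|W_{S'}^ig-W_S^ig\|\le10^i\eta\|g\|$.*

*Proof.* For small $c$, the dimension $M$ is large and $|S|/M$ is close to $\beta$. For fixed $S$, the singular values of $A_S$ are within $\sqrt{|S|/M}+\delta$ of 1, except with probability $2e^{-M\delta^2/2}$ [17].

Fix also unit vectors $g,g'$. The function $A_S\mapsto\langle g,W_S^ig'\rangle$ is Lipschitz on $\{\|A_S\|\le3\}$, with a constant depending only on $\kappa$. By rotational invariance, its mean on this set is $\langle g,g'\rangle$ times the mean of $\operatorname{tr}W_S^i/|S|$. The latter tends to $\int\lambda^id\mu_0$ by the Marchenko–Pastur theorem [18]. Gaussian concentration, applied to a Lipschitz extension, gives (b) with $\eta/2$, except with probability $Ce^{-c'M}$.

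Take a $1/4$-net of the unit sphere on each support of size at most $\kappa d$. Passing from the nets to the spheres loses a factor of at most 2. The number of sets $S$ and pairs of vectors to consider is at most $e^{C'cM}$, so a union bound proves (a) and (b) for small $c$.

By (b), the part of $W_{S'}^ig$ outside $S$ has norm at most $\eta\|g\|$. The difference in (c) is this part plus the restriction to $S$ of $W_{S'}(W_{S'}^{i-1}g-W_S^{i-1}g)$. Induction on $i$ proves (c). ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. The basic iteration is nearly linear

Suppose that $S_t\in\mathcal S$ contains $\operatorname{supp}\widetilde x_t$, that $|S_t\setminus S_{t-1}|\le d$, and that $\Delta_t\in\mathcal D$. Let $v_t$ be any sequence with

$$v_t\ge\max\{\rho v_{t-1},\|\Delta_t\|\}.\tag{6}$$

For $t\le0$, set $\widetilde x_t=x_t=u_t=\widetilde x_0$, $r_t=0$, $v_t=0$ and $S_t=S_0$, and regard $S_0$ as the retained set. For polynomials $Q_j$ of degree at most $j$, define

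$$\ell_t[Q]=\sum_{j<n}Q_j(W_{S_{t-j}\cup S_{t-j-1}})\,\Delta_{t-j}.$$

**Lemma 2.** *There are $C,n_0$, depending only on $\beta$, such that the following holds on the event of Lemma 1 if $n\ge n_0$, $\kappa\ge9n$, and $\eta$ is small enough in terms of $\beta,n$. Run the basic iteration with any $\sigma_\tau\in[v_\tau/2,2v_\tau]$. Allow arbitrary errors of norm at most $\eta v_\tau$ in $r_\tau$ and in the retained entries of $x_{\tau+1}$. Assume that, for $1\le\tau<t$,*

$$|\Lambda_\tau\setminus S_\tau|\le d,\qquad \#\{i\in S_\tau\setminus\Lambda_\tau:|\widetilde x_{\tau,i}|\le2\theta_\tau\}\le d.\tag{7}$$

*Then $x_t$ has at most $2d$ nonzero entries outside $S_{t-1}$, and*

$$\|\widetilde x_t-x_t-\ell_t[P]\|\le\frac{Cv_t}{\sqrt n},\qquad \|u_t-\widetilde x_t\|_{(d)}\le\frac{v_t}n.\tag{8}$$

The lemma is deterministic, so the sets $\Lambda_\tau$ may depend on $A$.

*Proof.* For small $\eta$, admissible $S$ and $j\le n+1$, both $\|U_j(W_S)\|$ and $\|P_j(W_S)\|$ are at most $b_j=3(j+1)\beta^{j/2}$. Let $C_1=\sum_jb_j\rho^{-j}$, which is finite. By (6), $v_{t-j}\le\rho^{-j}v_t$, so $\|\ell_t[P]\|\le C_1v_t$.

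Put $h_\tau=\widetilde x_\tau-x_\tau$ and $z_\tau=u_\tau-\widetilde x_\tau$. Assume by induction that (8) holds for $\tau<t$. Since

$$\frac{v_\tau}{n\sqrt d}\le\theta_\tau\le\frac{4v_\tau}{n\sqrt d},$$

at most $d$ entries of $z_\tau$ exceed $\theta_\tau$ in modulus. By (7), at most $2d$ indices outside $S_\tau$ are retained, and at most $2d$ indices of $S_\tau$ are discarded. This proves the claim about $x_t$.

For large $n$, we also have $\|h_\tau\|\le(C_1+1)v_\tau$. From $r_\tau=Ah_\tau+\beta r_{\tau-1}$ and $\beta<\rho$, we get $\|r_\tau\|\le C_2v_\tau$, with $C_2$ depending only on $\beta$.

Let $g$ be any $d$-sparse unit vector. Let $S$ be the union of its support, the sets $S_{t-n-1},\dots,S_t$, and the sets retained at times $t-n-1,\dots,t-1$. Then $|S|\le k+(3n+4)d$, so $S$ is admissible. Write $W=W_S$ and $p_\tau=A_S^Tr_\tau$.

For $t-n\le\tau<t$, let $e_\tau$ consist of the discarded entries of $u_\tau$ in $S$. It has at most $9nd$ nonzero entries, each at most $\theta_\tau$ in modulus. Thus $\|e_\tau\|\le12v_\tau/\sqrt n$.

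The allowed errors change the next formulas by at most $C_n\eta v_t$, and we omit them. Within the window,

$$p_\tau=Wh_\tau+\beta p_{\tau-1},\qquad h_{\tau+1}=h_\tau-p_\tau+\Delta_{\tau+1}+e_\tau .$$

Solving this linear recursion gives

$$h_t=P_n(W)h_{t-n}-\beta U_{n-1}(W)p_{t-n-1}+\sum_{j<n}P_j(W)(\Delta_{t-j}+e_{t-j-1}).\tag{9}$$

The restriction of $-z_t$ to $S$ is $h_t-p_t$. It is given by (9) with every polynomial index increased by one.

In both formulas, the first two terms together have norm at most $C_3n(\sqrt\beta/\rho)^nv_t$, which is at most $v_t/(2n)$ for large $n$. The terms $e_\tau$ contribute at most $12C_1v_t/(\rho\sqrt n)$ to (9). By Lemma 1(c), the remaining sum is within $C_n\eta v_t$ of $\ell_t[P]$. This proves the first inequality in (8).

The sum in the formula for $z_t$ contains only $P_1,\dots,P_n$, which have mean zero under $\mu_0$. Lemma 1(b) therefore gives

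$$|\langle g,z_t\rangle|\le\frac{v_t}{2n}+C_n\eta v_t\le\frac{v_t}n .$$

Since $g$ was arbitrary, the second inequality follows. ∎

### B. The protected sets

Let $S_t=\operatorname{pad}(\operatorname{supp}\widetilde x_t)$. Apply Lemma 1 to these sets, and to the increments of $\widetilde x_t$ and of the slow trajectory $\widetilde x_{H\lfloor t/H\rfloor}$. For each copy of the iteration, define $v_t$ by equality in (6) for the trajectory it reads. Lemma 1(b) with $i=1$ gives $\sigma_t\in[v_t/2,2v_t]$. For the fast copy,

$$\sum_{t\le T}v_t^2\le V_T/(1-\rho^2).\tag{10}$$

Adding one index to $\Omega$ changes $\operatorname{pad}(\Omega)$ by at most one exchange. Hence $|\operatorname{pad}(\Omega)\setminus\operatorname{pad}(\Omega')|\le|\Omega\triangle\Omega'|$. By (A3), consecutive sets of either trajectory differ by at most $d$ exchanges. We claim that

$$|\Lambda_t\setminus S_t|=|S_t\setminus\Lambda_t|\le d\quad\text{for all }t.\tag{11}$$

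This implies (7) for the fast copy and its duplicates. It also implies (7) for the slow copy, because $\Lambda_t$ is constant on each block $[bH,(b+1)H)$.

For $t<H$, (11) follows from (A3). Suppose it holds through block $b$. At the last time of that block, the slow copy has $v_t\le H\rho^{H-1}v\le a/4$. By (8), every entry of $u_t^{\rm slow}-\widetilde x_{bH}$ is at most $a/4$ in modulus. The set $\{i:|u_{t,i}^{\rm slow}|>a/2\}$ is therefore contained in $\operatorname{supp}\widetilde x_{bH}$, and by (A2) it misses at most $s$ of its indices. By (A3), it differs from every support in the next block in at most $(2K_1+1)s=d$ indices. This proves (11).

In the last case of Theorem 1, $S_t$ is the support itself and $2\theta_t\le8v/(n\sqrt d)<a$ for $n>8$. Then (A2) gives (7) with $\Lambda_t=\emptyset$.

### C. Tracking error

Write $A^0=I$ and $A^1=A$. By Lemma 1(c), we may compute all terms of $\ell_t[Q]$ on the common set $S_{t-n}\cup\dots\cup S_t$, up to an error $O(\eta v_t)$. Lemma 1(b) then gives

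$$\|A^m\ell_t[Q]\|^2=\int\Big\|\sum_{j<n}Q_j(\lambda)\Delta_{t-j}\Big\|^2d\mu_m(\lambda)+O(\eta v_t^2),$$

with constants depending on $\beta,n,Q$. Summing over $t$, and using Parseval's identity and (10), we obtain

$$\sum_{t\le T}\|A^m\ell_t[Q]\|^2\le\Big(\max_{|z|=1}\int\Big|\sum_{j<n}Q_jz^j\Big|^2d\mu_m+O(\eta)\Big)V_T.\tag{12}$$

For $m=0$ and $Q=P$, the integral equals $\sum_{j<n}\beta^j\le\Gamma_0$ by (4). By (8) and (10),

$$\sqrt{Err_T}\le\Big(\sqrt{\Gamma_0+O(\eta)}+C'/\sqrt n\Big)\sqrt{V_T},$$

where $C'$ depends only on $\beta$. Choosing $n$ large, then $\eta$ small, then $c$ small proves (i).

### D. Dynamic regret

We use the Nehari–Page theorem [19]. It states that the uniform distance from a bounded $\ell^2$-valued function $G$ on the unit circle to $H^\infty(\ell^2)$ equals the norm of the Hankel operator $\varphi\mapsto\Pi_-(G\varphi)$ on scalar $H^2$. Here $\Pi_-$ keeps the negative Fourier coefficients.

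Let $\psi_1,\psi_2,\dots$ be obtained by orthonormalizing $\lambda,\lambda^2,\dots$ in $L^2(\mu_1)$. They form a basis, because $0\notin I_\beta$. Put $\alpha_i=\langle1,\psi_i\rangle$. By (5), $\varepsilon_j^{(1)}=\sum_{i>j}\alpha_i^2$. Consider the continuous function

$$G(z)=\Big(z^{-i}\sum_{j\ge0}\langle P_j,\psi_i\rangle z^j\Big)_{i\ge1}.$$

For $j<i$, we have $\langle P_j,\psi_i\rangle=\alpha_i$, since $P_j-1$ lies in the span of $\psi_1,\dots,\psi_j$. For $\varphi(z)=\sum_l\varphi_lz^l$, it follows that

$$\|\Pi_-(G\varphi)\|^2=\sum_i\alpha_i^2\sum_{j<i}|\Phi_j|^2=\sum_j\varepsilon_j^{(1)}|\Phi_j|^2 .$$

Thus the distance from $G$ to $H^\infty(\ell^2)$ is $\sqrt{\Gamma_1}$.

Take a nearly optimal analytic approximant, replace it by a Fejér mean, keep finitely many components, and take real parts of the coefficients. Since $G$ is continuous and has real coefficients, this gives a real polynomial $F=(F_i)$ with $\max_{|z|=1}\|G-F\|^2\le\Gamma_1+\nu/2$. Define $Q_j$ by

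$$\sum_jQ_jz^j=\sum_jP_jz^j-\sum_iz^iF_i(z)\psi_i .$$

On the unit circle, the left side has squared $L^2(\mu_1)$ norm at most $\Gamma_1+\nu/2$. Each $P_j-Q_j$ has degree at most $j$ and vanishes at 0, and it is identically zero for $j$ larger than some $J$. We can therefore define $\gamma_{ij}$ by

$$P_j-Q_j=\sum_{i=1}^j\gamma_{ij}(1-P_i).$$

The duplicate made at time $\tau$ is the basic iteration for the stopped trajectory $\widetilde x_{\min\{t,\tau\}}$. Apply (8) to two consecutive duplicates and subtract. For $i\le J<n$,

$$\Big\|x^{[\tau]}_{\tau+i}-x^{[\tau-1]}_{\tau+i}-(1-P_i)(W_{S_\tau\cup S_{\tau-1}})\Delta_\tau\Big\|\le\frac{2Cv_{\tau+i}}{\sqrt n}.$$

Hence $\widetilde x_t-\widehat x_t-\ell_t[Q]$ has norm at most $C''v_t/\sqrt n$, with $C''$ independent of $n$. For large $\kappa$, this vector is supported on an admissible set, so $A$ increases its norm by a factor of at most 3.

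Finally, $\sum_{j\ge n}\|P_j\|_{L^2(\mu_1)}\to0$ as $n\to\infty$. Thus (10) and (12) prove (ii), after choosing $n$, $\kappa$, $\eta$ and $c$ in this order. The width is $J+2$, and Lemma 2 shows that the actions have at most $k+O(J^2d)$ nonzero entries. Each learner stores a bounded number of sparse iterates, index sets and vectors in $\mathbb R^M$. ∎

**Remark 1 (finite precision).** Let $0<v_*\le a/4$. Replace $\sigma_t$ and $v_t$ by their maxima with $v_*$, and round each stored vector and each $\sigma_t$ to accuracy $\eta v_*/10$. Lemma 2 allows the resulting errors, and the right side of (10) increases by $Tv_*^2$. Theorem 1 then holds with an additional term $O(Tv_*^2)$ and $O(M\log(NX/v_*))$ bits, where $X\ge v$ bounds $\|\widetilde x_t\|$. The trajectories used for Theorem 2 have $X\le(NT)^{O(1)}v$. On them, the constants $\Gamma_m+\nu$ are therefore attained, relative to $v^2T$, with $O(M\log(NTv/a))$ bits.

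## APPENDIX C: PROOF OF THEOREM 2

### A. Precomputed bits do not help to leave the Krylov space

**Lemma 3.** *Fix integers $t>j\ge0$ and $q$, a number $\delta>0$, and a polynomial $g$ with $\int\lambda^ig\,d\mu_0=0$ for $1\le i\le j$. There is $c>0$ such that the following holds for $M\ge1/c$. Let $G\in\mathbb R^{M\times k}$ have independent $\mathcal N(0,1/M)$ entries, let $W=G^TG$, and let $\xi_1,\dots,\xi_t$ be independent $\mathcal N(0,I_k/k)$ vectors, independent of $G$.*

*An algorithm starts with at most $cM^2$ bits that depend arbitrarily on $G$. For $\tau=1,\dots,t-1$, it receives $G\xi_\tau$ and performs a round of width $q$ with $G$. It then outputs $x\in\mathbb R^k$. Let $\mathcal K$ be the span of $x$ and the vectors $W^i\xi_\tau$ with $1\le i\le t-\tau$. With probability at least $1-\delta$, the projection of $g(W)\xi_{t-j}$ on $\mathcal K$ has norm at most $\delta$.*

*Proof.* We may assume that the algorithm is deterministic and that $\int g^2d\mu_0=1$. Constants $C,c'$ depend only on $\beta,t,q,g$. We will choose $\alpha$ small, then $\gamma$ small, then $c$ small.

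*Step 1: many instances.* Run $R=\lceil\gamma M\rceil$ copies of the algorithm, with the same $G$ and initial bits and with independent vectors $\xi_\tau$. Collect all these vectors in a matrix $\Xi$, and the $R$ vectors $g(W)\xi_{t-j}$ in a matrix $Z$. For now, replace the initial bits by a fixed string.

We give the copies extra information, recorded as an ordered list $\mathcal L$ of vectors. Let $\mathcal V\subseteq\mathbb R^k$ and $\mathcal U\subseteq\mathbb R^M$ be the spans of the listed vectors, and let $p=Rq$. Round $\tau$ proceeds as follows.

1. The vectors $G\xi_\tau$ of all copies are listed.
2. The copies list an orthonormal $p$-frame in $\mathcal V^\perp$, chosen so that the enlarged $\mathcal V$ contains their queries to $G$. The image under $G$ of every listed vector of $\mathbb R^k$ is then listed.
3. The same is done with $\mathcal U$ and $G^T$.

At the end, one more frame is listed so that $\mathcal V$ contains the outputs. All dimensions are at most $CR$, so the frames exist for small $\gamma$. The list determines all answers to the queries, and hence each frame is a function of the preceding list. The final $\mathcal V$ contains the space $\mathcal K$ of every copy. With $\Pi_{\mathcal V}$ the projection on $\mathcal V$, we will prove

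$$\mathbb P\big(\|G\|\le3,\ \|\Xi\|\le3,\ \|\Pi_{\mathcal V}Z\|_F^2>C\alpha^2R\big)\le2e^{-c'\alpha^2RM}.\tag{13}$$

*Step 2: the frames may be taken at random.* The group $O(M)\times O(k)$ acts on $\omega=(G,\Xi)$ by $(O_1GO_2^T,O_2\Xi)$, and it acts on lists. The event in (13) is invariant. Call a run *blind* if each frame is drawn uniformly in the relevant orthogonal complement.

At every stage of a blind run, the pair $(\omega',\mathcal L')$ has an invariant law. Consequently, given $\mathcal L'$, the law of $\omega'$ is invariant under the stabilizer of $\mathcal L'$. To see this, let $o$ be Haar distributed on the group and $o'$ on the stabilizer. Then $oo'$ is Haar distributed, so $o(\omega',\mathcal L')$ and $(oo'o^{-1})o(\omega',\mathcal L')$ have the same law. Here $oo'o^{-1}$ is Haar distributed on the stabilizer of $o\mathcal L'$.

We show by induction on the stages that there is a group element $o$, depending only on $\mathcal L'$, such that $o(\omega',\mathcal L')$ has the law of the actual run. Listing products preserves this property, because products commute with the action.

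Suppose next that the actual run lists the frame $F(\mathcal L)$ and the blind run lists $F'$. Choose $o'$ in the stabilizer of $\mathcal L'$, as a function of $(\mathcal L',F')$, such that $o'F'=o^{-1}F(o\mathcal L')$. Given $\mathcal L'$, the frame $F'$ is independent of $\omega'$. Hence $(o'\omega',\mathcal L')$ has the law of $(\omega',\mathcal L')$, and $oo'$ works for the extended list. It is therefore enough to prove (13) for a blind run.

*Step 3: the blind run.* Generate the frames by Gram–Schmidt from independent $\mathcal N(0,I_k/k)$ and $\mathcal N(0,I_M/M)$ vectors, collected in matrices $X$ and $Y$. Then $\mathcal V$ is contained in the span $\mathcal V^+$ of

- the vectors $W^i\xi_\tau$ of all copies, for $1\le i\le t-\tau$;
- the columns of $W^iX$ and $W^iG^TY$, for $0\le i\le t$.

For each starting vector, replace the monomials by an orthonormal basis of their span. Use $L^2(\mu_0)$ for $\xi_\tau$ and the columns of $X$, and $L^2(\beta\mu_1)$ for the columns of $Y$. Let $\Psi$ have the resulting vectors as columns, and set

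$$\Theta=[\Psi\ \ Z],\qquad f=\|\Theta^T\Theta-I\|_F .$$

Given $G$ with $\|G\|\le3$, an entry of $\Theta^T\Theta$ involving two different starting vectors has mean zero and variance at most $C/M$. There are at most $CR$ other entries. On $\{\|G\|\le3\}$, each converges in mean square to the corresponding entry of $I$, by the Marchenko–Pastur theorem and the hypothesis on $g$. For small $\gamma$ and large $M$, this gives

$$\mathbb E\big[f^2\mathbf 1_{\|G\|\le3}\big]\le CR^2/M+o(R)\le\alpha^2R/100 .$$

Let $\mathcal C$ be the event that $G,\Xi,X,Y$ all have operator norm at most 3. Its probability tends to 1, and $f$ is $C$-Lipschitz on $\mathcal C$ for the Frobenius norm. A Lipschitz extension of $f$ thus has median at most $\alpha\sqrt R/2$. Gaussian concentration gives

$$\mathbb P(\mathcal C,\ f>\alpha\sqrt R)\le e^{-c'\alpha^2RM}.$$

If $f\le\alpha\sqrt R$, then $\Psi^T\Psi$ has at most $4\alpha^2R$ eigenvalues below $1/2$. Splitting the singular vectors of $\Psi$ accordingly, we obtain on $\mathcal C$

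$$\|\Pi_{\mathcal V^+}Z\|_F^2\le2\|\Psi^TZ\|_F^2+4\alpha^2R\|Z\|^2\le C\alpha^2R .$$

The space $\mathcal V^+$ depends on $X,Y$ only through their column spans, which are independent of their norms. Removing the condition $\|X\|,\|Y\|\le3$ therefore costs a factor of at most 2. This proves (13).

*Step 4: the initial bits.* Sum (13) over the at most $2^{cM^2}$ strings. For $c<c'\alpha^2\gamma$, the sum tends to zero. Thus, with the true initial bits, the squared projections of the $R$ copies have average at most $C\alpha^2$ with probability $1-o(1)$. The copies are identically distributed, so

$$\mathbb E\min\{1,\|\Pi_{\mathcal K}\,g(W)\xi_{t-j}\|^2\}\le C\alpha^2+o(1).$$

Markov's inequality concludes the proof. ∎

### B. The hard trajectories

Scale so that $v=1$, and fix $m\in\{0,1\}$. Choose $\varphi$ with $\|\varphi\|<1$ and $\sum_j\varepsilon_j^{(m)}\Phi_j^2>\Gamma_m-\nu/4$. Put $E_t=\sum_{j<t}\varepsilon_j^{(m)}\Phi_j^2$, and choose $L$ such that

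$$\frac1L\sum_{t=1}^LE_t\ge\Gamma_m-\nu/3 .\tag{14}$$

Let $S=\{1,\dots,k\}$ and $\widetilde x_0=(NT)^{C_0}\mathbf 1_S$, with $C_0$ a large constant. Divide time into blocks of length $L$. In the block following time $t_0$, draw new independent vectors $\xi_1,\dots,\xi_L\sim\mathcal N(0,I_k/k)$ in $\mathbb R^S$, and set

$$\widetilde x_{t_0+t}=\widetilde x_{t_0}+\sum_{j<t}\Phi_j\xi_{t-j},\qquad1\le t\le L .$$

Then $\Delta_{t_0+t}=\sum_{j<t}\varphi_j\xi_{t-j}$. For small $c$, the following three properties hold together with probability at least $3/4$.

1. All increments have norm at most 1. This follows from $\|\varphi\|<1$, $T\le e^{cM}$ and the chi-square tail bound. The trajectory then satisfies (A1)–(A3).
2. We have $\|A_S\|\le3$, and $\|Ax\|^2\ge c_\beta\|x\|^2$ whenever $x$ has at most $Ks$ nonzero entries outside $S$. Here $c_\beta=(1-\sqrt\beta)^2/2$, and we use Lemma 1(a).
3. If $|S'|\le k+Ks$ and $S\not\subseteq S'$, the distance from $A\mathbf 1_S$ to the range of $A_{S'}$ is at least $N^{-C}$. Indeed, this distance stochastically dominates $\chi_{M-|S'|}/\sqrt M$. It is therefore below a small $\zeta$ with probability at most $(C'\zeta)^{(1-\beta)M/2}$, and there are at most $(N+1)^M$ sets $S'$.

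Fix a block. Condition on the earlier innovations $\xi$, the seed of the learner, and the columns of $A$ outside $S$. The memory at the start of the block is now a function of $G=A_S$ with at most $cM^2$ bits. Products with $A$ and $A^T$ reduce to products with $G$ and $G^T$. The measurements are determined by the vectors $G\xi_t$ and by $G\widetilde x_{t_0}$. We supply the latter through one extra initial round, whose innovation is ignored. Thus Lemma 3 applies to each action in the block.

Let $\pi_j$ attain the minimum in (5). By optimality, $g=\lambda^m\pi_j$ satisfies the hypothesis of Lemma 3. With $W=W_S$, define

$$h=\sum_{j<t}\Phi_j\pi_j(W)\xi_{t-j},\qquad \widetilde x_{t_0+t}-x_{t_0+t}=h+e .$$

Since $\pi_j(0)=1$, the restriction $e_S$ belongs to the space $\mathcal K$ of Lemma 3 for the output $(x_{t_0+t})_S-\widetilde x_{t_0}$.

Fix a small $\delta>0$. If $c$ is small enough, then with probability at least $1-\delta$, for all $t\le L$,

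$$|\langle W^mh,e_S\rangle|\le\delta\|e\|,\qquad \|A^mh\|^2\ge E_t-\delta,\qquad \|A_{S^c}^TAh\|_{(Ks)}\le\delta .\tag{15}$$

The first inequality is Lemma 3, applied to finitely many pairs $(t,j)$. The second follows from the Marchenko–Pastur theorem and the independence of the $\xi_t$. For the third, $Ah$ is independent of $A_{S^c}$, so the left side has expectation $O(\sqrt{Ks\log(eN/s)/M})$.

For $m=0$, (15) gives

$$\|h+e\|^2\ge E_t-\delta-2\delta\|e\|+\|e\|^2\ge E_t-\delta-\delta^2 .$$

For $m=1$, assume properties 1–3. If the support of the action does not contain $S$, its residual has norm at least $(NT)^{C_0}N^{-C}-3T\ge2$, so its loss exceeds $\Gamma_1\ge E_t$. Otherwise, $e$ has at most $Ks$ nonzero entries outside $S$. Then (15) and property 2 give

$$\|A(h+e)\|^2\ge E_t-\delta-4\delta\|e\|+c_\beta\|e\|^2\ge E_t-\delta-4\delta^2/c_\beta .$$

By (14), for small $\delta$, each block satisfying (15) has loss at least $(\Gamma_m-\nu/2)L$. By Markov's inequality, with probability at least $3/4$, the fraction of complete blocks violating (15) is at most $4\delta$. For $T\ge T_0$, the last incomplete block is negligible.

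Hence, with probability at least $1/2$, the random trajectory satisfies (A1)–(A3) and the total loss is at least $(\Gamma_m-\nu)T$. The trajectory is independent of $A$ and of the seed, so some fixed realization has the required property. ∎

## REFERENCES

[1] S. M. Fosson, J. Matamoros, M. Gregori, and E. Magli, "Online convex optimization meets sparsity," in *SPARS Workshop*, 2017.

[2] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] A. Balavoine, C. J. Rozell, and J. Romberg, "Discrete and continuous-time soft-thresholding for dynamic signal recovery," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[4] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS-based sparse signal sequence recovery," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

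[6] J. Mota, N. Deligiannis, A. C. Sankaranarayanan, V. Cevher, and M. Rodrigues, "Dynamic sparse state estimation using $\ell_1$-$\ell_1$ minimization: Adaptive-rate measurement bounds, algorithms and applications," in *Proc. ICASSP*, 2015.

[7] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[8] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[10] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE CDC*, 2016.

[11] S. M. Fosson, "Centralized and distributed online learning for sparse time-varying optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

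[12] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[13] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," in *Proc. ICML*, 2020.

[14] O. Sabag, G. Goel, S. Lale, and B. Hassibi, "Regret-optimal controller for the full-information problem," in *Proc. ACC*, 2021.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. FOCS*, 2023.

[16] K.-M. Chung, S. Guo, Q. Liu, and L. Qian, "Tight quantum time-space tradeoffs for function inversion," in *Proc. FOCS*, 2020.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, 1967.

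[19] L. B. Page, "Bounded and compact vectorial Hankel operators," *Trans. Amer. Math. Soc.*, vol. 150, 1970.
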